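# Hamiltonian Chaos and Sharp Convergence Rates for a Conjugate Gradient Method with the Fletcher–Reeves Bound

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the three-term conjugate gradient method of Khoshsimaye-Bargard and Ashrafi when conjugacy is disturbed once and all later line searches are exact. On strictly convex quadratics in two variables, the method with the parameter $\beta_k^{DPRP}$ is an explicit reversible area-preserving map of the plane. Suppose that the constant $\mu$ in this parameter is at least $3.5$, the value they recommend, and that the condition number is large. Then the map has positive topological entropy. Moreover, for every $\gamma\in[1,3/2]$ there is a nonterminating run with strong Wolfe steps whose number of correct digits grows like $k^\gamma$, and $3/2$ is the largest possible exponent. Thus Powell's alternative, termination or at best linear convergence, fails for this method. Such runs also exist near every minimizer of a $C^3$ function of two variables with a positive definite and sufficiently ill-conditioned Hessian. For quadratics in any dimension, with exact searches and a steepest descent start, we prove a sharp rate for all choices $0<\beta_k\le\beta_k^{FR}$ in terms of the geometric mean of $\beta_k/\beta_k^{FR}$.

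**Key words:** *conjugate gradient method, superlinear convergence, area-preserving map, topological entropy, worst-case convergence factor*

**Mathematics Subject Classification:** *90C30, 65K05, 37E40*

## 1 Introduction

Let $f:\mathbb R^n\to\mathbb R$ be smooth, and write $g_k=\nabla f(x_k)$ and $y_k=g_{k+1}-g_k$. We consider conjugate gradient (CG) iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_0=-g_0,\qquad d_{k+1}=-g_{k+1}+\beta_kd_k-\nu_ky_k. \tag{1.1}$$

The step length is chosen to satisfy the strong Wolfe conditions

$$f(x_{k+1})\le f(x_k)+\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le\sigma|g_k^Td_k|, \tag{1.2}$$

where $0<\delta<\sigma<\frac12$. The Fletcher–Reeves and Polak–Ribière–Polyak parameters are

$$\beta_k^{FR}=\frac{\|g_{k+1}\|^2}{\|g_k\|^2},\qquad \beta_k^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2}.$$

For $\nu_k=0$, Gilbert and Nocedal [9] proved global convergence whenever $|\beta_k|\le\beta_k^{FR}$. Khoshsimaye-Bargard and Ashrafi [11] keep this bound and add a third term. They take $\nu_k=\beta_kg_{k+1}^Td_k/g_{k+1}^Ty_k$ if $g_{k+1}^Tg_k\le0$, and $\nu_k=0$ otherwise. Their implementation uses the parameter of Li and Cao [13],

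$$\beta_k^{DPRP}=\frac{\beta_k^{PRP}}{1+\mu|g_{k+1}^Tg_k|/\|g_{k+1}\|^2},\qquad\mu\ge1, \tag{1.3}$$

with $\mu=3.5$ selected by experiment. We call this the TTCG method. No convergence rate is given in [11].

On a quadratic with exact searches, TTCG is the linear CG method. Its behavior becomes specific to it only after conjugacy has been disturbed, and classical theory suggests that this behavior should be simple. Steepest descent settles into a two-direction zigzag with a definite linear rate [1]; see [18] for the dynamical viewpoint and [4] for recent work on restarted CG. Extending an example of Crowder and Wolfe [5], Powell [17] proved that the classical CG iteration on a convex quadratic, started along an arbitrary downhill direction, either terminates or converges only linearly. Worst-case bounds for CG with variable preconditioning and on strongly convex functions are given in [12] and [6]. Less regular behavior is known for gradient methods without line search, such as superlinear convergence in two variables [3] and numerically observed chaos [8].

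We show that TTCG does not fit the classical picture. Let $\kappa$ be the condition number of the Hessian.

1. On two-variable quadratics with exact searches, TTCG is an area-preserving map (Theorem 2.2).
2. For $\mu\ge3.5$ and large $\kappa$, this map has positive topological entropy. One inexact Wolfe step followed by exact ones can produce errors of order $\exp(-ck^\gamma)$, with $c$ between two positive constants, for any $\gamma\in[1,3/2]$. It can also produce a run with no convergence factor at all (Theorem 3.6). No exponent above $3/2$ occurs on these quadratics (Theorem 3.2). The runs persist for $C^3$ functions of two variables (Theorem 3.7).
3. On quadratics in any dimension, with exact searches and $d_0=-g_0$, every choice $0<\beta_k\le\beta_k^{FR}$ obeys a sharp bound that joins the Kantorovich and Chebyshev factors (Theorem 4.2). This gives the exact worst-case factor of TTCG with $\mu>1$ after its first parameter has been damped (Theorem 4.3).

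We know of no earlier proof of positive entropy for a CG method. The mechanism behind item 2 is a form of Fermi acceleration, and we study it through a limiting map at infinity, as is done for Fermi–Ulam models [7]. We also use Mather's idea for excluding invariant circles [14] and Angenent's method of sub- and supersolutions [2].

Section 2 derives the map. Section 3 analyzes its orbits of large amplitude, Section 4 proves the worst-case bounds, and Section 5 concludes.

## 2 The Method as an Area-Preserving Map

Except in Theorem 3.7, we take $f(x)=\frac12x^TAx$, where $A$ is symmetric with spectrum in $[1,\kappa]$ and $\kappa>1$. By translation and scaling this covers all strictly convex quadratics. Write

$$f_k=f(x_k),\quad G_k=\|g_k\|^2,\quad \beta_k=\phi_k\beta_k^{FR},\quad u_k=d_k/G_k,\quad \tau_k=\alpha_kG_k.$$

With exact searches, $\nu_k=0$ and

$$g_{k+1}=g_k+\tau_kAu_k,\quad u_{k+1}=\phi_ku_k-\frac{g_{k+1}}{G_{k+1}},\quad g_k^Tu_k=-1,\quad g_{k+1}^Tu_k=0. \tag{2.1}$$

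Moreover $\tau_k=1/u_k^TAu_k=2(f_k-f_{k+1})$. We measure the loss of orthogonality by

$$s_k=-\frac{g_{k+1}^Tg_k}{G_{k+1}},\qquad J_k=-\frac{g_{k+1}^Tg_k}{\tau_k}.$$

The parameter (1.3) corresponds to $\phi_k=(1+s_k)/(1+\mu|s_k|)$.

**Lemma 2.1.** *If (2.1) holds and $g_{k+1}\neq0$, then*

$$J_{k+1}=\phi_k(1+s_k-\phi_k)G_{k+1}/\tau_k. \tag{2.2}$$

*For the parameter (1.3), this reads $J_{k+1}=\mu\phi_k^2|J_k|$. If $J_k\ge0$, then $\tau_k\ge G_k/\kappa\ge2f_k/\kappa$.*

*Proof.* Since $g_{k+1}=G_{k+1}(\phi_ku_k-u_{k+1})$, we have

$$g_{k+2}^Tg_{k+1}=G_{k+1}+\tau_{k+1}g_{k+1}^TAu_{k+1}=\tau_{k+1}G_{k+1}\phi_k\,u_k^TAu_{k+1}.$$

Also $\tau_ku_k^TAu_{k+1}=\phi_k-y_k^Tg_{k+1}/G_{k+1}=\phi_k-1-s_k$. This gives (2.2). For (1.3), $1+s_k-\phi_k=\mu|s_k|\phi_k$. Finally, $J_k\ge0$ implies $G_k\le\|y_k\|^2=\tau_k^2\|Au_k\|^2\le\kappa\tau_k$. □

For $0<\epsilon<1$, an *$\epsilon$-run* is the TTCG iteration with exact searches in which $g_0$ is not an eigenvector and $\beta_0$ alone is multiplied by $1-\epsilon$. In an $\epsilon$-run, $J_k>0$ for all $k\ge1$ by Lemma 2.1. Hence the run never terminates, and $1/\mu\le\phi_k\le1$ for $k\ge1$. Consecutive gradients then form an obtuse angle, as they did in most iterations of the experiments in [11]. If $\mu=1$, then $J_k$ is constant for $k\geq1$ and $\|g_{k+1}\|\ge J_1\|g_k\|/\kappa$, so Powell's alternative holds.

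Now let $A=\operatorname{diag}(1,\kappa)$, $K=\log\kappa$ and $M=\log\mu$. For a vector $g=(g^{(1)},g^{(2)})$ with no zero component, put

$$Y=\Big(\frac{g^{(2)}}{g^{(1)}}\Big)^2,\qquad h(Y)=\frac{\kappa(1+Y)}{\kappa+Y}=\frac{\|g\|^2}{g^TA^{-1}g}.$$

Every $d$ with $g^Td=-\|g\|^2$ has the form

$$d=-(1-\omega)g-\omega\,h(Y)A^{-1}g \tag{2.3}$$

for a unique real $\omega$. We call $(g,d)$ a *state* if $0<\omega<1$, that is, if $d$ lies strictly between the steepest descent and Newton directions. Its coordinates are

$$p=\log Y-\tfrac K2,\qquad q=\log Q-\tfrac K2,\qquad\text{where } Q=\frac{\omega\,h(Y)}{1-\omega}.$$

They range over $\mathbb R^2$, and they determine the state up to scale and the signs of the components of $g$. Define

$$\Lambda(x)=2\log\big(2\cosh\tfrac x2\big),\qquad \Theta(x)=\Lambda(x+\tfrac K2)-\Lambda(x-\tfrac K2).$$

**Theorem 2.2.** *Let $A=\operatorname{diag}(1,\kappa)$ and $\mu\ge1$. A TTCG iteration with exact search maps states to states, and acts on their coordinates by*

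$$\mathcal T:\qquad p^+=\Theta(q)-p,\qquad q^+=\Theta(p^+)-M-q. \tag{2.4}$$

*The map $\mathcal T$ is analytic, reversible and area-preserving, and*

$$\frac f{f^+}=\frac{(\kappa+Q)^2(\kappa+Y)(\kappa+Y^+)}{\kappa^2(\kappa-1)^2}. \tag{2.5}$$

*The pairs $(g_1,d_1)$ of $\epsilon$-runs are exactly the states, with $\omega=1-\epsilon$. Every nonterminating run with finitely many inexact searches eventually consists of states.*

*Proof.* As $\omega\ne1$, we have $g^+\ne0$. The search is exact, so $(g^+)^TA^{-1}g=2f^+$. Multiplying (2.3) by $g^+$ then gives $(g^+)^Tg=-2f^+Q$. Solving these two linear equations for the componentwise products yields

$$g^{+(1)}g^{(1)}=2f^+\frac{\kappa+Q}{\kappa-1},\qquad g^{+(2)}g^{(2)}=-2f^+\frac{\kappa(1+Q)}{\kappa-1}.$$

Their quotient gives $YY^+=h(Q)^2$. Squaring the first identity and using $2f=(g^{(1)})^2(1+Y/\kappa)$ at both iterates gives (2.5). Moreover, $s=Q/h(Y^+)>0$.

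Both $-g^++\beta^{PRP}d$ and $A^{-1}g^+$ are $A$-conjugate to $d$, so in the plane they are parallel. Comparing their inner products with $g^+$ gives

$$-g^++\beta^{PRP}d=-h(Y^+)A^{-1}g^+.$$

Therefore $\omega^+=\beta/\beta^{PRP}=1/(1+\mu s)\in(0,1)$, and $QQ^+=h(Y^+)^2/\mu$. Since $2\log h(e^{x+K/2})=K+\Theta(x)$, taking logarithms gives (2.4). Each half of (2.4) is an analytic involution with Jacobian $-1$, which proves the stated properties of $\mathcal T$.

The same computation gives $\omega_1=1-\epsilon$ for an $\epsilon$-run. Every $g_1$ with no zero component results from an exact steepest descent step, namely the step $\alpha^*$ in the proof of Lemma 2.4 below.

Finally, after two consecutive exact searches the computation gives $\omega=1/(1+\mu|s|)\in(0,1]$, unless the new gradient is zero or an eigenvector. In these exceptional cases, and when $\omega=1$, the run terminates. □

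For $0\le\phi\le1$, let $r(\kappa,\phi)$ be the root in $(0,1)$ of

$$\frac{(1+r)(1+\phi r)}{(1-r)(1-\phi r)}=\kappa. \tag{2.6}$$

It decreases from $\frac{\kappa-1}{\kappa+1}$ at $\phi=0$ to $\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$ at $\phi=1$.

**Proposition 2.3.** *Let $\mu>1$ and $r_*=r(\kappa,\mu^{-1/2})$. The map $\mathcal T$ has a unique fixed point. It is elliptic, and there $\phi_k=\mu^{-1/2}$ and $f_{k+1}=r_*^2f_k$. For almost every $\kappa$ and every $\eta>0$, a nonempty open set of states satisfies $|f_{k+1}/f_k-r_*^2|<\eta$ for all $k$.*

*Proof.* A fixed point satisfies $Y=h(Q)$ and $Q=s\,h(Y)$ with $s=\mu^{-1/2}$, so $\phi_k=s$. Put $r=(\kappa-Y)/(\kappa+Y)$. Then (2.5) gives $f^+=r^2f$, and the two equations reduce to $(Y-1)/(Y+1)=sr$. This is (2.6) with $\phi=s$. Differentiation gives

$$\Theta'(p)=\frac{2(\kappa-1)Y}{(1+Y)(\kappa+Y)},\qquad \Theta'(q)=\frac{2(Y-1)(\kappa-Y)}{(\kappa-1)Y}.$$

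Hence $\operatorname{tr}D\mathcal T=\Theta'(p)\Theta'(q)-2=4sr_*^2-2\in(-2,2)$. The trace has a positive derivative in $\kappa$, so the rotation number is Diophantine for almost every $\kappa$. By Rüssmann's theorem [19], an elliptic fixed point of an analytic area-preserving map with Diophantine rotation number is Lyapunov stable. The last claim follows from (2.5). □

States with small $Y$ are also reached by the unmodified method, after a single Wolfe step.

**Lemma 2.4.** *For every state $(g,d)$ there are $x_0$ and $\alpha_0>0$ for which TTCG gives $(g_1,d_1)=(g,d)$ and*

$$0<e_0:=g_1^Td_0/\|g_0\|^2\le\sqrt{Y(1+Y)}.$$

*This step satisfies (1.2) if $Y$ is small enough.*

*Proof.* For $1/\kappa<\alpha<1$, put $g_0=(I-\alpha A)^{-1}g$. Then

$$g^Tg_0=(g^{(1)})^2\Big(\frac1{1-\alpha}-\frac Y{\alpha\kappa-1}\Big)$$

vanishes at a single $\alpha^*$ and is negative for $\alpha<\alpha^*$. For such $\alpha$ we have $1/(\alpha\kappa-1)\ge1/Y$. Hence $\|g_0\|\ge|g^{(1)}|/\sqrt Y$, which gives the bound on $e_0$.

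The third term is active, so $g^Td_1=-\|g\|^2$. Thus $d_1$ has the form (2.3) with a continuous function $\omega(\alpha)$, and $\omega(\alpha^*)=1$. Since $0\le g^Td_0\le g^Ty_0$,

$$\|d_1+g\|\le\beta_0^{FR}(\|g_0\|+\|y_0\|)\to0\quad\text{as }\alpha\downarrow1/\kappa.$$

So $\omega(\alpha)$ takes every value in $(0,1)$. Finally, $f_1-f_0=\frac12(1-e_0)\alpha_0g_0^Td_0$, so (1.2) holds for small $e_0$. □

## 3 Superlinear Convergence and Chaos

In this section $A=\operatorname{diag}(1,\kappa)$. Constants in $O(\cdot)$ depend only on $\kappa$ and $\mu$, unless stated otherwise. For an orbit of $\mathcal T$, put

$$X_k=(-1)^kp_k,\qquad V_k=(-1)^k(q_k+\tfrac M2),\qquad E_k=|X_k|+|V_k|.$$

Since $\Theta$ is odd, (2.4) becomes

$$X_{k+1}=X_k-\Theta\big(V_k-(-1)^k\tfrac M2\big),\qquad V_{k+1}=V_k+\Theta(X_{k+1}). \tag{3.1}$$

We have $|\Theta|<K$, $\Theta(x)=K\operatorname{sgn}x+O(e^{-|x|})$ and $\Lambda(x)=|x|+O(e^{-|x|})$. Large orbits therefore travel around squares $|X|+|V|\approx\text{const}$.

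By (2.4), $p_{k+1}=-p_k+O(1)$ and $q_{k+1}=-q_k+O(1)$. So (2.5) gives $\log(f_k/f_{k+2})=2E_k+O(1)$, and it also bounds $f_k/f_{k+1}$ away from $1$. Consequently

$$\log\frac{f_1}{f_k}\asymp\sum_{1\le j<k}(1+E_j)\qquad(k\ge3). \tag{3.2}$$

Superlinear convergence thus corresponds to growth of the amplitude $E_k$.

To follow the amplitude, define

$$B(w)=\Lambda(w+\tfrac M2)-\Lambda(w-\tfrac M2),\qquad \bar\Lambda(w)=\tfrac12\big[\Lambda(w+\tfrac M2)+\Lambda(w-\tfrac M2)\big],$$

$$F(w)=\frac12\sum_{k\in\mathbb Z}(-1)^k\big[B(w+kK)-B(w+(k+1)K)\big].$$

The function $B$ is odd and increases from $-M$ to $M$. The function $F$ is smooth and odd, and

$$F(w+K)=-F(w),\qquad F'(w)=\sum_{k\in\mathbb Z}(-1)^kB'(w+kK).$$

**Lemma 3.1.** *Let $m<n$, $N=n-m+1$ and $\rho>0$. Write $\approx$ for equality up to $O(N^2e^{-\rho})$.*

*(i) Suppose $V_k\ge\rho$ for $m\le k\le n$, and define $a$ by $X_m=K(a-m)$. Then $X_k\approx K(a-k)$, and $V_k+\Lambda(K(a-k-\frac12))$ is constant in the sense of $\approx$.*

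*(ii) Suppose $X_k\ge\rho$ for $m\le k\le n$. Define $b$ by $V_m=K(m+\frac12-b)$, and put $w_k=K(k-b)$. Then $V_k\approx w_k+\frac K2$ and*

$$X_n+\bar\Lambda(w_n)\approx X_m+\bar\Lambda(w_m)-\frac12\sum_{k=m}^{n-1}(-1)^k\big[B(w_k)-B(w_{k+1})\big].$$

*In both cases $E_k=E_m+O(1)$ if $N^2e^{-\rho}\le1$. The same statements hold for $(-X,-V)$, with $B$ replaced by $-B$.*

*Proof.* In (i), each step decreases $X_k$ by $K+O(e^{-\rho})$. Substitute this into the equation for $V$, use that $\Theta$ is Lipschitz, and sum the telescoping identity

$$\Theta(K(a-k))=\Lambda(K(a-k+\tfrac12))-\Lambda(K(a-k-\tfrac12)).$$

In (ii), each step increases $V_k$ by $K+O(e^{-\rho})$, and we sum

$$\Theta\big(w_k+\tfrac K2-(-1)^k\tfrac M2\big)=\bar\Lambda(w_{k+1})-\bar\Lambda(w_k)+\tfrac12(-1)^k\big[B(w_k)-B(w_{k+1})\big].$$

The alternating sum is bounded because $B$ is monotone and bounded. This gives the claim on $E_k$. Changing the signs of $X$ and $V$ in (3.1) changes the sign of $M$. □

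**Theorem 3.2.** *Let $\mu\ge1$ and $\kappa>1$. Every nonterminating TTCG run on a two-variable quadratic with finitely many inexact searches satisfies $\log(f_0/f_k)=O(k^{3/2})$, with a constant depending on the run.*

*Proof.* By Theorem 2.2, the run is eventually an orbit of $\mathcal T$. Suppose $E_m$ is large. One of $|X_m|$ and $|V_m|$ is at least $E_m/2$, and it stays at least $E_m/4$ for the next $\lfloor E_m/(4K)\rfloor$ steps. By Lemma 3.1, $E_k=E_m+O(1)$ during these steps. So $E_k^2$ grows by at most a constant times their number. If $E_m$ is not large, the same is true of a single step. Hence $E_k=O(\sqrt k)$, and (3.2) applies. □

We next identify the limiting dynamics at infinity. A *profile* is a sequence of positive numbers $D_j\in2K\mathbb Z$, $j\ge0$, with $|D_{j+1}-D_j|\le2K$. Put

$$\Psi_j=\sum_{i<j}D_i,\qquad k_j=\frac{\Psi_j}K-j+\Big\lfloor\frac{D_j}{4K}\Big\rfloor.$$

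Then $k_{j+1}-k_j=D_j/K+O(1)$. At time $k_j$, we use the affine coordinates $(\psi,\psi')$ defined by

$$(-1)^jX_{k_j}=K(a-k_j),\qquad(-1)^jV_{k_j}=K(k_j+\tfrac12-b),$$

$$\psi=K(b+j),\qquad\psi'=K(2a-b+j+1).$$

**Lemma 3.3.** *Fix $C_0$, and suppose $(\psi,\psi')$ is within $C_0$ of $(\Psi_j,\Psi_{j+1})$. In the coordinates above, the passage from time $k_j$ to time $k_{j+1}$ is*

$$S(\psi,\psi')=\big(\psi',\ 2\psi'-\psi+2F(\psi')\big)$$

*plus a continuous error that tends to zero uniformly as $D_j\to\infty$. For large $D_j$, we have $E_k=D_j/2+O(1)$ throughout the passage, with a constant that may also depend on $C_0$.*

*Proof.* Let $j$ be even, and write $D=D_j$. At time $k_j$, both $X$ and $V$ equal $D/4+O(1)$. Split the passage at $k'=k_j+\lfloor D/(2K)\rfloor$.

On the first part, as long as $V_k\ge D/5$, Lemma 3.1(i) gives

$$V_k=K(a-b)-\Lambda(K(a-k-\tfrac12))+o(1)\ge D/4-O(1).$$

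Steps are bounded, so the condition $V_k\ge D/5$ never fails. With $b'=2a-b$, at time $k'$ we obtain

$$-X=K(k'-a)+o(1),\qquad -V=K(k'+\tfrac12-b')+o(1).$$

On the second part, apply Lemma 3.1(ii) to $(-X,-V)$. The same continuation argument keeps $-X_k\ge D/4-O(1)$. The numbers $w_k$ run from $-D/4+O(1)$ to $D/4+O(1)$. Hence the total change of $-X_k+\bar\Lambda(w_k)$ is $F(-Kb')+o(1)=-F(Kb')+o(1)$.

So at time $k_{j+1}$ the new values of $b$ and $a$ are $b'+o(1)$ and $a'+o(1)$, where

$$K(a'-b')=K(b'-a)-F(Kb').$$

For odd $j$ the argument is the same, with $+F(Kb')$ in the last formula. In both cases the extra term equals $F(K(b'+j+1))=F(\psi')$. Rewriting the result in the coordinates $(\psi,\psi')$ gives $S$. The estimate for $E_k$ is part of Lemma 3.1. □

The orbits of $S$ are the solutions of

$$(\mathcal L\psi)_j:=\psi_{j+1}-2\psi_j+\psi_{j-1}-2F(\psi_j)=0. \tag{3.3}$$

In the variables $\psi\bmod2K$ and $\psi'-\psi$, the map $S$ is an area-preserving twist map of the cylinder. It is exact because $F$ has mean zero.

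We use the following form of Birkhoff's theorem; see [10, Chapter I] and [15, Section IV]. If such a map leaves no graph of a continuous function over the circle invariant, then for every $C$ some orbit passes from $\{\psi'-\psi<-C\}$ to $\{\psi'-\psi>C\}$.

**Lemma 3.4.** *For each $\mu\ge3.5$ there is $\kappa_0(\mu)$ such that $S$ has no invariant graph when $\kappa\ge\kappa_0(\mu)$.*

*Proof.* An invariant graph gives an increasing homeomorphism of $\mathbb R$ whose orbits solve (3.3). Take the orbit with $\psi_0=K$, and put $c_j=2F'(\psi_j)$. Since $F$ is odd about $K$, we have $c_{-j}=c_j$.

The difference $\ell_j>0$ between a higher orbit and this one solves $\ell_{j+1}+\ell_{j-1}=(2+\tilde c_j)\ell_j$. Here $\tilde c_j\to c_j$ as the two orbits approach each other. For finitely supported $\xi$,

$$\sum_j\big[(2+\tilde c_j)\xi_j^2-2\xi_j\xi_{j+1}\big]=\sum_j\ell_j\ell_{j+1}\Big(\frac{\xi_{j+1}}{\ell_{j+1}}-\frac{\xi_j}{\ell_j}\Big)^2\ge0.$$

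Pass to the limit and take $\xi_0=1$, $\xi_{\pm1}=0.4$, $\xi_{\pm2}=0.3$ and $\xi_{\pm3}=0.1$. This gives

$$0.42+0.5c_0+0.16c_1+0.09c_2+0.01c_3\ge0. \tag{3.4}$$

Suppose invariant graphs exist along a sequence $K\to\infty$. Uniformly for $|w|\le K/2$, we have $2F'(w)=c(w)+o(1)$, where

$$c(w)=2B'(w)=c_*\frac{1+\cosh(M/2)}{\cosh w+\cosh(M/2)},\qquad c_*=4\,\frac{\sqrt\mu-1}{\sqrt\mu+1}>1.21.$$

Along a subsequence, $c_0,\dots,c_3$ converge. Their limits satisfy (3.4), $c_0=-c_*$ and $|c_j|\le c_*$. Hence

$$0.42-0.49c_*+0.16c_1+0.09c_2\ge0. \tag{3.5}$$

If $c_1\le0$, the left side of (3.5) is at most $0.42-0.4c_*<0$. So $c_1>0$. Then, along a further subsequence, $\psi_1$ converges modulo $2K$ to a finite offset $x$, and $c_1=c(x)$. By (3.3), $\psi_2-K$ has limiting offset $2x+2B(x)$. Therefore $c_2=-c(2x+2B(x))<0$.

Now (3.5) fails if $c_1\le\frac78c_*$, and it fails if $c_*\ge1.28$. In the remaining case,

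$$\cosh\frac M2=\frac{16+c_*^2}{16-c_*^2}<1.23.$$

The inequality $c(x)>\frac78c_*$ then gives $\cosh x<1.32$, so $|x|<0.8$. Hence $|2x+2B(x)|\le(2+c_*)|x|<2.624$, and the hyperbolic cosine of this number is less than $7$. So $c_2\le-c_*/4$. The left side of (3.5) is then at most $0.42-0.3525c_*<0$, a contradiction. □

The amplitude can now be prescribed almost freely.

**Lemma 3.5.** *Let $\mu\ge3.5$ and $\kappa\ge\kappa_0(\mu)$. There are an integer $T$ and a number $D_*$ with the following property. Suppose a profile satisfies $D_j\ge D_*$ for all $j$, and $D_j=D_{j-1}$ unless $T$ divides $j$. Then some orbit of $\mathcal T$ satisfies*

$$E_k=D_j/2+O(1)\qquad(k_j\le k\le k_{j+1},\ j\ge0).$$

*At some index, this orbit has $p=-D_0/4+O(1)$ and $q=D_0/4+O(1)$.*

*Proof.* We first construct $\eta>0$ and a $T$-periodic sequence $\bar\chi$ such that

$$(\mathcal L\bar\chi)_j\le-\eta\ \text{ for all }j,\qquad(\mathcal L\bar\chi)_j\le-\eta-2K\ \text{ if }T\mid j. \tag{3.6}$$

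By Lemma 3.4, $F\not\equiv0$. Choose $w_*$ with $F(w_*)=\max|F|$, and put $C=4K+3F(w_*)$. Birkhoff's theorem gives a finite solution $\xi_0,\dots,\xi_n$ of (3.3) whose first increment is below $-C$ and whose last increment is above $C$. By continuity, we can instead arrange $(\mathcal L\xi)_j=-\eta$ for $0<j<n$, with a small $\eta\in(0,F(w_*)]$.

Close this sequence up by appending, in order:

- one increment in $[2K,4K)$ that lands in $w_*+2K\mathbb Z$;
- $n_+\ge1$ increments equal to $2K$;
- $n_-\ge1$ increments equal to $-2K$;
- one increment in $(-4K,-2K]$ that lands in $\xi_0+2K\mathbb Z$.

Choose $n_+-n_-$ so that the last point is $\xi_0$ itself, and extend periodically. At $\xi_0$ and $\xi_n$ we have $\mathcal L\le4K-C+2F(w_*)\le-\eta$. At the added points the second difference is nonpositive and $F=F(w_*)$. At the point where the increment changes from $2K$ to $-2K$, the second difference is $-4K$. Giving this point the index $0$ proves (3.6).

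Put $\underline\chi=-\bar\chi-2Km$, with an integer $m$ so large that $\underline\chi\le\bar\chi$. Since $F$ is odd and $2K$-periodic, and $\Psi_j\in2K\mathbb Z$,

$$\mathcal L(\Psi+\bar\chi)\le-\eta,\qquad\mathcal L(\Psi+\underline\chi)\ge\eta. \tag{3.7}$$

Consider sequences with $\chi_j\in[\Psi_j+\underline\chi_j,\Psi_j+\bar\chi_j]$ and $e_j=(e_j^1,e_j^2)\in[-\eta/2,\eta/2]^2$, where $\chi_0$ is fixed and $e_0=0$. They form a compact convex set in the product topology. Put $z_j=(\chi_j+e_j^1,\chi_{j+1})$.

Let $\mathcal E_j$ be the error of Lemma 3.3 for the passage that ends at $k_j$. For $D_*$ large, both components of $\mathcal E_j(z_{j-1})$ are at most $\eta/4$ in absolute value. With $\lambda=1/(2+2\max|F'|)$, define a continuous map by

$$\chi_j\mapsto\chi_j+\lambda\big[(\mathcal L\chi)_j-e_j^2+e_{j-1}^1\big],\qquad e_j\mapsto\mathcal E_j(z_{j-1})\qquad(j\ge1).$$

The first expression is nondecreasing in every entry of $\chi$. By (3.7), the map therefore sends the set into itself, and the Schauder–Tychonoff theorem gives a fixed point. At a fixed point, $z_j=S(z_{j-1})+\mathcal E_j(z_{j-1})$ for all $j\ge1$. So the $z_j$ lie on one orbit of (3.1), and Lemma 3.3 gives the estimate for $E_k$.

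For the last claim, take the even index among $k'$ and $k'+1$ in the first passage. □

**Theorem 3.6.** *Let $\mu\ge3.5$, $\kappa\ge\kappa_0(\mu)$, $A=\operatorname{diag}(1,\kappa)$ and $0<\delta<\sigma<\frac12$.*

*(a) For every $\gamma\in[1,3/2]$, TTCG has a nonterminating run with $\log(f_0/f_k)\asymp k^\gamma$.*

*(b) TTCG has a run with $\liminf f_k^{1/k}=0<\limsup f_k^{1/k}$.*

*(c) The map $\mathcal T$ has positive topological entropy on a compact forward invariant set.*

*In (a) and (b), all steps satisfy (1.2), and all but the first are exact. From index $1$ on, these runs can be chosen to coincide with $\epsilon$-runs for arbitrarily small $\epsilon$.*

*Proof.* Take $D_*\in2K\mathbb Z$ large, and apply Lemma 3.5.

(a) For $\gamma=1$, use the constant profile. Otherwise write $\gamma=(1+2t)/(1+t)$ with $0<t\le1$, and take

$$D_j=D_*+2K\big\lfloor\lfloor j/T\rfloor^t\big\rfloor.$$

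Then $k_n\asymp n^{1+t}$ and

$$\sum_{k<k_n}(1+E_k)\asymp\sum_{j<n}D_j^2\asymp n^{1+2t}.$$

The claim follows from (3.2).

(b) Let the profile alternate between the level $D_*$ and levels that tend to infinity. Keep it at each level long enough for that stay to dominate the sum in (3.2).

In both cases, start the orbit at the index given by the last claim of Lemma 3.5. There $Y$ and $1-\omega$ are $O(e^{-D_0/4})$. Lemma 2.4 supplies the first Wolfe step, and Theorem 2.2 supplies the $\epsilon$-run. Exact steps satisfy (1.2) because $\delta<\frac12$.

(c) Let $C$ bound the $O(1)$ term in the estimate for $E_k$ in Lemma 3.5, and fix an integer $m$ with $Km\ge2C+1$. Build profiles from two kinds of blocks, each of $3mT$ indices. A flat block stays at $D_*$. The other kind climbs to $D_*+2Km$ in its first $mT$ indices and then returns to $D_*$.

Consider two words at the first block in which they differ. For large $D_*$, one orbit reaches its peak while the other is still in the flat block. At that time their amplitudes differ by at least $1$. So words of length $n$ give $2^n$ orbits that are uniformly separated within $O(n)$ iterations. All these orbits stay in one bounded set, and the closure of their union is the required compact set. □

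The construction does not depend on $f$ being exactly quadratic.

**Theorem 3.7.** *Let $\mu\ge3.5$. Let $f$ be $C^3$ near a stationary point $x_*\in\mathbb R^2$ whose Hessian is positive definite with condition number $\kappa\ge\kappa_0(\mu)$. Then parts (a) and (b) of Theorem 3.6 hold with $f_k=f(x_k)-f(x_*)$, for runs that start arbitrarily close to $x_*$. All steps satisfy (1.2), and all but the first minimize $f$ along the line within a fixed neighborhood of $x_*$.*

*Proof.* Normalize so that $x_*=0$, $f(0)=0$ and $\nabla^2f(0)=A$. Constants may now depend on $f$. Keep the definition of states and coordinates for the pair $(g,d)$ with $g=\nabla f(x)$. Put $\rho=\|g\|$ and $E=1+|p|+|q|$.

An exact step on $f$ produces a gradient within $O(\rho^2)$ of the one produced by the quadratic model. For the model, the formulas in the proof of Theorem 2.2 show that

$$|g^{+(1)}|/\rho,\quad|g^{+(2)}|/\rho,\quad\omega^+,\quad1-\omega^+\ \ge\ e^{-CE}.$$

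After scaling by $\rho$, both $\beta^{DPRP}$ and $\omega^+$ are quotients of Lipschitz functions with denominators at least $e^{-CE}$, for a larger $C$. Hence, after enlarging $C$ again, the following holds whenever $\rho e^{CE}$ is small. The new pair is a state with the same signs as in the model, and $(p^+,q^+,\log\rho^+)$ differs from its model value by $O(\rho e^{CE})$.

The model acts on $(p,q,\log\rho)$ by a globally Lipschitz map. A passage from $k_j$ to $k_{j+1}$ has $O(D_j)$ steps. Along it, $E=O(D_j)$ and $\rho=O(\rho_j)$, where $\rho_j$ is the gradient norm at time $k_j$. So the passage acquires an additional error of at most $\rho_je^{C_1D_j}$, provided this number is small. By (3.2), for large $D_*$ the passage also multiplies $\rho$ by less than $e^{-2KC_1}$.

In the proof of Lemma 3.5, add unknowns $\rho_j\in[0,\rho_*e^{-C_1D_j}]$, with $\rho_0$ fixed at its upper endpoint. Map $\rho_j$ to the gradient norm at the end of the passage from $(z_{j-1},\rho_{j-1})$, using the model when $\rho_{j-1}=0$. For small $\rho_*$ this map is continuous and preserves these intervals, and the total error is at most $\eta/2$. The fixed point is an exact run on $f$ with the prescribed amplitudes. It satisfies (3.2), so (a) and (b) follow as before.

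It remains to supply the first step. The state to be reached has $(p,q)$ in a compact set that depends only on $D_0$. In the proof of Lemma 2.4, restrict $\alpha$ to a compact subinterval of $(1/\kappa,\alpha^*)$ at whose ends $\omega(\alpha)$ lies strictly on either side of the target value. On this interval, solve $x_0-\alpha\nabla f(x_0)=x_1$ by the implicit function theorem. As $\rho_*\to0$, all scaled quantities converge uniformly to their model values. The intermediate value argument and the strict forms of (1.2) therefore persist. □

## 4 Worst-Case Convergence Property

We return to quadratics in any dimension. Until Theorem 4.3, we consider a nonterminating iteration with $d_0=-g_0$, exact searches and arbitrary $0<\phi_k\le1$. The $\phi_k$ may depend on the iterates in any way. By (2.2), $J_k\ge0$ for all $k$.

We have $g_k=\pi_k(A)g_0$, where $\pi_0=1$ and

$$\pi_{k+1}=(1+\zeta_k-\alpha_k\lambda)\pi_k-\zeta_k\pi_{k-1},\qquad\zeta_0=0,\quad\zeta_k=\phi_{k-1}\tau_k/\tau_{k-1}. \tag{4.1}$$

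The gradients are no longer mutually orthogonal. In the spirit of Paige's analysis of the Lanczos process [16], the next lemma uses only the local relations (2.1).

**Lemma 4.1.** *Put $\varsigma=1$ for $0<\lambda<1$, and $\varsigma=-1$ for $\lambda>\kappa$. Let $R=(A-\lambda I)^{-1}$, so that $\varsigma R$ is positive definite. Then $\varsigma^k\pi_k(\lambda)>0$ and*

$$g_k^T(\varsigma R)g_k\le\pi_k(\lambda)^2\,g_0^T(\varsigma R)g_0. \tag{4.2}$$

*Proof.* Define

$$N(g,u)=\lambda\begin{pmatrix}g^TRg&g^TRu\\ g^TRu&u^TRu\end{pmatrix}+\begin{pmatrix}0&-\frac12\\-\frac12&\|u\|^2\end{pmatrix},$$

$$U_k=\begin{pmatrix}1&\lambda\tau_k\\0&1\end{pmatrix},\qquad W_k=\begin{pmatrix}1&0\\-1/G_{k+1}&\phi_k\end{pmatrix}.$$

Let $v_j=(1,-1/G_j)^T$, $e=(0,1)^T$ and $\Sigma_j=-\frac12(v_je^T+ev_j^T)$.

Write $g_{k+1}=(g_k+\lambda\tau_ku_k)+\tau_kR^{-1}u_k$, and use $g_k^Tu_k=-1$ and $u_k^TAu_k=1/\tau_k$. This gives

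$$N(g_{k+1},u_k)=U_kN(g_k,u_k)U_k^T.$$

Since $\|u_{k+1}\|^2=\phi_k^2\|u_k\|^2+1/G_{k+1}$, we also have

$$N(g_{k+1},u_{k+1})=W_kN(g_{k+1},u_k)W_k^T+(1-\phi_k)\Sigma_{k+1}.$$

Initially, $N(g_0,u_0)=\lambda(g_0^TRg_0)v_0v_0^T+\Sigma_0$. Iterate these relations and take the $(1,1)$ entry. With $\phi_{-1}=0$, we obtain

$$\lambda g_k^TRg_k=\lambda\pi_k(\lambda)^2g_0^TRg_0-\sum_{j<k}(1-\phi_{j-1})P_{jk}Z_{jk}. \tag{4.3}$$

Here $P_{jk}$ and $Z_{jk}$ are the first components of $v_j$ and $e$ after multiplication by $W_{k-1}U_{k-1}\cdots W_jU_j$. As sequences in $k$ they obey the recurrence (4.1), with starting values

$$P_{jj}=1,\quad P_{j,j+1}=1-\alpha_j\lambda,\qquad Z_{jj}=0,\quad Z_{j,j+1}=\lambda\tau_j.$$

Suppose that $\varsigma^i\pi_i(\lambda)>0$ for all $i\le k$. The signed ratios $\xi_i=\varsigma\pi_{i+1}/\pi_i$ satisfy

$$\xi_i=\varsigma(1-\alpha_i\lambda)+\zeta_i(\varsigma-1/\xi_{i-1}). \tag{4.4}$$

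The last term is nonpositive. This is clear for $\varsigma=-1$, and for $\varsigma=1$ it follows from $\xi_{i-1}\le1$ by induction.

So at index $j$ the signed ratio of $P$ is at least $\xi_j$, while that of $Z$ counts as $+\infty$. The right side of (4.4) increases with $\xi_{i-1}>0$, so these comparisons persist. Hence $\varsigma^{k-j}P_{jk}>0$ and $\varsigma^{k-j-1}Z_{jk}>0$. Multiplying (4.3) by $\varsigma$ gives (4.2).

It remains to prove the sign pattern, by induction on $k$. In each of the intervals $(0,1)$ and $(\kappa,\infty)$, consider the set on which $\varsigma^k\pi_k>0$. It is open. It is nonempty, because $\pi_k(0)=1$ and the leading coefficient has sign $(-1)^k$. It is relatively closed, by (4.2) and $g_k\ne0$. So it is the whole interval. □

**Theorem 4.2.** *Consider a nonterminating iteration on a quadratic with spectrum in $[1,\kappa]$, with $d_0=-g_0$, exact searches and $0<\beta_k\le\beta_k^{FR}$. For every $\kappa'>\kappa$ there is $C=C(\kappa,\kappa')$ such that, for all $k\ge1$,*

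$$f_{k+1}\le C\,r(\kappa',\bar\phi_k)^{2k}f_0,\qquad\text{where }\ \bar\phi_k=(\phi_0\phi_1\cdots\phi_k)^{1/k}.$$

*In particular, $\limsup f_k^{1/(2k)}\le r(\kappa,\liminf\bar\phi_k)$. For each value of $\liminf\bar\phi_k$ in $(0,1)$, equality is attained in two variables.*

*Proof.* Choose $0<\ell<1$ and $L>\kappa$ with $L/\ell=\kappa'$, and put $\vartheta=(L-\ell)/(L+\ell)$. By Lemma 4.1, the numbers

$$a_j=\frac{\pi_{j+1}(\ell)}{\pi_j(\ell)},\qquad b_j=-\frac{\pi_{j+1}(L)}{\pi_j(L)},\qquad w_j=a_j^{L/(L+\ell)}b_j^{\ell/(L+\ell)}$$

are positive. By (4.1),

$$a_j+\frac{\zeta_j}{a_{j-1}}=1+\zeta_j-\alpha_j\ell,\qquad b_j+\frac{\zeta_j}{b_{j-1}}=\alpha_jL-1-\zeta_j.$$

Average these identities with weights $L/(L+\ell)$ and $\ell/(L+\ell)$. The step length cancels, and the weighted arithmetic–geometric mean inequality gives

$$w_0\le\vartheta,\qquad\vartheta-w_j\ge\zeta_j\,\frac{1-\vartheta w_{j-1}}{w_{j-1}}\quad(j\ge1).$$

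In particular, $w_j<\vartheta$ for $j\ge1$. Put $\Phi(w)=w(\vartheta-w)/(1-\vartheta w)$, and multiply the inequalities for $1\le j\le k+1$. Using $\tau_{k+1}\ge2f_{k+1}/\kappa$ and $\tau_0\le2f_0$, we get

$$\prod_{j=1}^k\Phi(w_j)\ge(1-\vartheta^2)\prod_{j=1}^{k+1}\zeta_j\ge\frac{1-\vartheta^2}\kappa\,\bar\phi_k^{\,k}\,\frac{f_{k+1}}{f_0}.$$

For $\lambda=\ell$ and $\lambda=L$, the matrix $\varsigma R$ lies between positive multiples of $A^{-1}$. So (4.2) gives

$$\prod_{j=1}^kw_j^2\ge\prod_{j=0}^kw_j^2\ge c\,\frac{f_{k+1}}{f_0},$$

with $c=c(\kappa,\kappa')>0$. We may assume $c\le(1-\vartheta^2)/\kappa$.

Define $\rho>0$ by $\rho^{2k}=cf_{k+1}/f_0$, and let $w$ be the geometric mean of $w_1,\dots,w_k$. The function $\log\Phi$ is concave in $\log w$, since its second derivative in that variable is

$$\vartheta w\big[(1-\vartheta w)^{-2}-(\vartheta-w)^{-2}\big]<0.$$

Hence $w\ge\rho$ and $\Phi(w)\ge\bar\phi_k\rho^2$.

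By (2.6), $r=r(\kappa',\bar\phi_k)$ satisfies $\Phi(r)=\bar\phi_kr^2$. The derivative $\Phi'(w)$ has the sign of $\vartheta-2w+\vartheta w^2$. So $\Phi$ decreases on $[r(\kappa',1),\vartheta]$, an interval that contains $r$. If $\rho>r$, then $\Phi(w)<\Phi(r)<\bar\phi_k\rho^2$, a contradiction. Thus $\rho\le r$, which is the claimed bound.

Equality is attained by the $\epsilon$-run that sits at the fixed point of Proposition 2.3, as $\mu$ ranges over $(1,\infty)$. □

**Theorem 4.3.** *Let $\mu>1$. On a quadratic in any dimension with spectrum in $[1,\kappa]$, every $\epsilon$-run satisfies*

$$\limsup_{k\to\infty}f_k^{1/(2k)}\le r_*=r(\kappa,\mu^{-1/2}).$$

*Equality holds for an $\epsilon$-run in two variables with $\epsilon=1/(1+\mu^{-1/2})$.*

*Proof.* By Lemma 2.1,

$$(\phi_0\cdots\phi_{k-1})^2=(1-\epsilon)^2\mu^{-(k-1)}J_k/J_1.$$

Choose $\bar s>0$ such that $\phi_j\le\mu^{-1/4}$ implies $s_j\ge\bar s$, for $j\ge1$. Fix $0<\eta\le\min\{J_1,\bar sr_*^6\}$ and $\tilde r>r_*$. By Theorem 4.2, $f_k\le C\tilde r^{2k}$ for all $k$ with $J_k\ge\eta$, where $C$ does not depend on $k$.

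If $J_k<\eta$, let $m<k$ be the last index with $J_m\ge\eta$. Then

$$\prod_{j=m}^{k-1}\mu\phi_j^2=J_k/J_m<1.$$

Every factor is at least $1/\mu$, and the factors with $\phi_j>\mu^{-1/4}$ exceed $\mu^{1/2}$. So more than a third of these indices have $s_j\ge\bar s$. For each such index $j>m$,

$$f_{j+1}\le\frac{G_{j+1}}2=\frac{J_j\tau_j}{2s_j}\le\frac\eta{\bar s}f_j\le r_*^6f_j.$$

Therefore $f_k\le r_*^{2(k-m)-6}f_m\le C'\tilde r^{2k}$. Letting $\tilde r\downarrow r_*$ proves the bound.

At the fixed point of $\mathcal T$ we have $\omega/(1-\omega)=\mu^{-1/2}$, which gives the stated value of $\epsilon$. □

For fixed $\mu>1$, equation (2.6) gives

$$r_*=1-\frac2\kappa\,\frac{\sqrt\mu+1}{\sqrt\mu-1}+O(\kappa^{-2}).$$

For $\mu=3.5$ and large $\kappa$, the worst case is therefore only about $3.3$ times faster than that of steepest descent. For $\mu=1$, Theorem 4.2 gives the Chebyshev factor.

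## 5 Conclusion

On two-variable quadratics with exact searches, TTCG is a conservative dynamical system. For $\mu\ge3.5$ and large $\kappa$, its nonterminating runs range from the factor $r_*$ to $k^{3/2}$ correct digits after $k$ iterations, and both ends are sharp. The slow end remains exact for $\epsilon$-runs in every dimension. It is a consequence of a bound that holds for all parameters $0<\beta_k\le\beta_k^{FR}$ under exact searches.

The superlinear runs are constructed, and we do not claim that they are typical. The threshold $\kappa_0(\mu)$ is not explicit. The restriction $\mu\ge3.5$ enters only through Lemma 3.4, and we do not know whether Theorem 3.6 holds for every $\mu>1$.
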